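\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand\tV{\widetilde{V}}
\newcommand\tE{\widetilde{E}}
\newcommand\tOmega{\widetilde{\Omega}}
\newcommand\tu{\tilde{u}}
\newcommand\hu{\hat{u}}
\newcommand\N{\mathcal{N}}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Nearest Point Proof of Convergence for the Decoupled Augmented
Lagrangian Method in Discrete Convex Imaging Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Park's convergence theorem for the
decoupled augmented Lagrangian method. The setting is the original one: the
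space is finite-dimensional, the energy is proper, convex, and lower
semicontinuous, the local problems are solved exactly, and a saddle point
exists. The proof uses one norm inequality and one extremal choice. In the
closure of the orbit we take a point whose projection onto a certain subspace
is nearest to a solution, and we show that the next iterate of this point is
the limit. Firm nonexpansiveness, summation of residuals, and passage to the
limit in the optimality conditions are not needed. The same inequality gives
Park's $O(1/n)$ bound for the squared residual with the same constant.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
A variational model for an imaging task seeks a solution of
\begin{equation}
\label{general}
\min_{u} \left\{ E(u) := F(Au) + R(u) \right\},
\end{equation}
where $F(Au)$ compares $u$ with the data and $R(u)$ is a regularizer such as
the total variation~\cite{ROF}. Both terms may link neighboring pixels, so that
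\eqref{general} does not split into independent problems on subdomains.
Park~\cite{Park} dealt with this by enlarging the subdomains and requiring the
local unknowns to agree on the overlaps. He solved the constrained problem by a
\emph{decoupled augmented Lagrangian method}, and for convex energies he proved
that the iterates converge~\cite[Theorem~3.4]{Park} and that the squared
residual is $O(1/n)$~\cite[Theorem~3.5]{Park}. His proofs rest on two separate
Lyapunov computations of the kind used for the alternating direction method of
multipliers; cf.~\cite{HY}.

The underlying iteration is older. Up to scaling, it is Spingarn's method of
partial inverses~\cite{Spingarn}, and thus an instance of Douglas--Rachford
splitting~\cite{EB,LM}. Mahey, Oualibouch, and Pham Dinh Tao~\cite{MOT} wrote it
as a decomposition on the graph of a monotone operator followed by a projection
onto a subspace, and analyzed it by fixed point techniques; see also~\cite{AL}.
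The shortest earlier route to Park's theorems that we know shows that an
auxiliary sequence is generated by a firmly nonexpansive map, and then runs the
Krasnosel'ski\u{\i}--Mann argument~\cite{BC}. A streamlined analysis of
Douglas--Rachford splitting on the graph was given by Svaiter~\cite{Svaiter}.
The proofs in~\cite{BC,Park,Svaiter} have a common plan: derive a descent
estimate with a remainder, sum the remainders to see that the residual
vanishes, and pass to the limit along a subsequence.

Our aim is to prove convergence without these steps. We work in finite
dimensions with a proper, convex, lower semicontinuous energy and exact local
solves, and we assume that a saddle point exists. The proof has the following
features.
\begin{itemize}
\item Its only estimate is Lemma~\ref{Lem:key}, which has no remainder term and
follows from expanding one square.
\item The limit is identified by minimizing a continuous function on a compact
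set. We never have to show that the residual tends to zero or that the graph of
the subdifferential is closed.
\item The primal iterate and the multiplier are linear functions of the sequence
that we analyze, so that their convergence needs no further argument.
\end{itemize}

The tools are classical. The description by a graph and a subspace is that
of~\cite{MOT}, and Lemma~\ref{Lem:key} is a form of Minty's
inequality~\cite{Minty}; see~\cite[Lemma~1.2]{Svaiter}. Compactness was used in
place of summation, for maps that strictly decrease the distance to a fixed
point, by Edelstein~\cite{Edelstein} and in~\cite{DM,EKN}. The deduction of a
rate from a nonincreasing residual is due to Br\'ezis and
Lions~\cite[Proposition~8]{BL}; see also~\cite{HY}. What we add is the way these
tools are combined: we keep the iterates on the graph, but minimize the
\emph{projected} distance to a solution. Minty's inequality alone then suffices,
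although our map need not decrease distances strictly. We have not found this
argument in the literature.

Sections~\ref{Sec:DD} and~\ref{Sec:ALM} recall the setting and state the two
theorems. Section~\ref{Sec:Applications} checks their hypotheses for the models
of~\cite{Park}, and Section~\ref{Sec:Conclusion} contains closing remarks. The
complete proofs are in Appendix~\ref{App:analysis}, and they are compared with
earlier ones in Appendix~\ref{App:compare}.

\section{Domain decomposition framework}
\label{Sec:DD}
We begin with the discrete setting of~\cite{Park}. Every Euclidean space is
identified with its dual, and $\|\cdot\|$ is the Euclidean norm.

A finite set of pixels $\Omega$ is partitioned into subdomains
$\Omega_1, \dots, \Omega_{\N}$. The energy $E$ is a sum over pixels, and the part
$E_s$ contributed by $\Omega_s$ depends only on the values of $u$ on a set
$\tOmega_s$, called the essential domain. Let $\tV_s$ be the space of real
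functions on $\tOmega_s$, and put
\begin{equation*}
\tV = \bigoplus_{s=1}^{\N} \tV_s, \qquad
\tE(\tu) = \sum_{s=1}^{\N} E_s(\tu_s).
\end{equation*}
The jump operator $B$ lists the differences $\tu_s - \tu_t$ on the overlaps
$\tOmega_s \cap \tOmega_t$. Elements of $\ker B$ are identified with images on
$\Omega$, and~\eqref{general} becomes
\begin{equation}
\label{DD}
\min_{\tu \in \ker B} \tE(\tu).
\end{equation}
We write $P$ for the orthogonal projection onto $\ker B$, which is $P_B$
in~\cite{Park}, and we set $Q = I - P$.

Throughout the paper, $\tE \colon \tV \to \mathbb{R} \cup \{+\infty\}$ is proper,
convex, and lower semicontinuous. As usual, $p \in \partial \tE(x)$ means that
\begin{equation}
\label{subgrad}
\tE(x') \geq \tE(x) + \langle p, x' - x \rangle \quad \forall x' \in \tV .
\end{equation}
For a convex quadratic function $q$, we have the first order optimality condition
\begin{equation}
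\label{Fermat}
x \text{ minimizes } \tE + q
\quad \Longleftrightarrow \quad -\nabla q(x) \in \partial \tE(x).
\end{equation}
Indeed, if $x$ is a minimizer, then comparing it with $x + t(x'-x)$ and using
convexity gives
$0 \leq t \, (\tE(x') - \tE(x) + \langle \nabla q(x), x'-x \rangle) + O(t^2)$
as $t \downarrow 0$. For the converse, add
$q(x') \geq q(x) + \langle \nabla q(x), x'-x \rangle$ to~\eqref{subgrad}.

\section{Decoupled augmented Lagrangian method}
\label{Sec:ALM}
For $\eta > 0$, the augmented Lagrangian formulation of~\eqref{DD} is
\begin{equation}
\label{saddle}
\min_{\tu \in \tV} \max_{\lambda \in \tV}
\left\{ \tE(\tu) + \langle Q\tu, \lambda \rangle
+ \frac{\eta}{2} \| Q\tu \|^2 \right\}.
\end{equation}
By~\eqref{Fermat}, a pair $(\tu^*, \lambda^*)$ is a critical point, that is, a
saddle point, of~\eqref{saddle} if and only if
\begin{equation}
\label{KKT}
Q\tu^* = 0 \quad \text{and} \quad -Q\lambda^* \in \partial \tE(\tu^*).
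\end{equation}

Park's method is Algorithm~\ref{Alg:DD}. Its minimization step consists of $\N$
independent local problems, which we write as one. The minimizer exists and is
unique, because the objective is proper, lower semicontinuous, and strongly
convex.

\begin{algorithm}[ht]
\caption{Decoupled augmented Lagrangian method~\cite{Park}}
\label{Alg:DD}
\begin{algorithmic}
\STATE Input: $\eta > 0$, $\tu^{(0)} \in \tV$, and $\lambda^{(0)} \in (\ker B)^{\bot}$.
\FOR{$n = 0, 1, 2, \dots$}
\STATE $\hu^{(n+1)} = P\tu^{(n)} - \lambda^{(n)}/\eta$
\STATE $\displaystyle \tu^{(n+1)} = \argmin_{\tu \in \tV}
\left\{ \tE(\tu) + \frac{\eta}{2} \| \tu - \hu^{(n+1)} \|^2 \right\}$
\STATE $\lambda^{(n+1)} = \lambda^{(n)} + \eta Q \tu^{(n+1)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following are Theorems~3.4 and~3.5 of~\cite{Park}. Both are proved in
Appendix~\ref{App:analysis}.

\begin{theorem}
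\label{Thm:global}
Let $\tE$ be proper, convex, and lower semicontinuous, and suppose
that~\eqref{saddle} has a critical point. Then, for every input of
Algorithm~\ref{Alg:DD}, the whole sequence $\{ (\tu^{(n)}, \lambda^{(n)}) \}$
converges, and its limit is a critical point of~\eqref{saddle}.
\end{theorem}

\begin{theorem}
\label{Thm:rate}
Let $\tE$ be proper, convex, and lower semicontinuous. For every critical point
$(\tu^*, \lambda^*)$ of~\eqref{saddle} and every $n \geq 0$, the iterates of
Algorithm~\ref{Alg:DD} obey
\begin{multline}
\label{rate}
\| P(\tu^{(n)} - \tu^{(n+1)}) \|^2
+ \frac{1}{\eta^2} \| \lambda^{(n)} - \lambda^{(n+1)} \|^2 \\
\leq \frac{1}{n+1} \left( \| P(\tu^{(0)} - \tu^*) \|^2
+ \frac{1}{\eta^2} \| \lambda^{(0)} - \lambda^* \|^2 \right).
\end{multline}
Hence the right-hand side may be replaced by its infimum over all critical points.
\end{theorem}

\begin{remark}
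The statements in~\cite{Park} mention only convexity, but no generality is lost
here. The energies there are defined to be real-valued, so that convexity makes
them continuous. One application adds the characteristic function of a closed
box, which our assumptions also allow. The existence of a critical point is used
in the proof in~\cite{Park} and is implied by the conclusion of
Theorem~\ref{Thm:global}. It has to be assumed, as the linear energy
$E(u) = \sum_{(i,j) \in \Omega} u_{ij}$ shows.
\end{remark}

\section{Applications}
\label{Sec:Applications}
In this section, which is not used in the proofs, we check that critical points
exist for the models of~\cite{Park}. The sum
rule~\cite[Theorem~23.8]{Rockafellar} states that
$\partial(f_1 + f_2) = \partial f_1 + \partial f_2$ for proper convex functions
whose domains have a common relative interior point. Suppose that~\eqref{DD} has
a solution $\tu^*$ and that $\tE$ is finite near some point of $\ker B$. Applied
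to $\tE$ and the characteristic function of $\ker B$, the rule gives
$0 \in \partial \tE(\tu^*) + (\ker B)^{\bot}$. Thus~\eqref{KKT} holds for some
$\lambda^*$. Below, $\alpha > 0$ and $\nabla^{\pm}$ are the forward and backward
discrete gradients.

\subsection{Convex Chan--Vese model}
Here $E(u) = \alpha \langle u, g \rangle + \chi_{\{0 \leq \cdot \leq 1\}}(u)
+ \| \nabla^+ u \|_1$ for a given $g$. This energy is continuous on its compact
domain, so it attains its minimum. Moreover, $\tE$ is finite near the constant
image $1/2$. Hence a critical point exists.

\subsection{$TV$-$L^1$ and Hessian-$L^1$ models}
Here $E(u) = \alpha \| Au - f \|_1 + \| Du \|_1$ with $D = \nabla^+$ or
$D = \nabla^- \nabla^+$. The infimum of $E$ is the distance, in a suitable norm,
from $(f, 0)$ to the finite-dimensional subspace $\{ (Au, Du) \}$, so it is
attained. Since $\tE$ is finite everywhere, a critical point exists.

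\section{Conclusion}
\label{Sec:Conclusion}
We derived both convergence theorems of~\cite{Park} from a single inequality.
The proof of Theorem~\ref{Thm:global} relies on compactness, so it does not
replace the weak convergence theory in infinite-dimensional
spaces~\cite{LM,Svaiter}. We have not treated inexact local solves. The factor
$1/(n+1)$ in~\eqref{rate} is the one in~\cite{Park}; for the optimal factor for
proximal point iterations, which takes more work, see~\cite{GY}.

\appendix
\section{Convergence analysis of Algorithm~\ref{Alg:DD}}
\label{App:analysis}
In the Euclidean space $\tV \times \tV$, consider the graph and the subspace
\begin{equation*}
G = \{ (u, v) : \eta v \in \partial \tE(u) \}, \qquad
L = \ker B \times (\ker B)^{\bot}.
\end{equation*}
The orthogonal projection onto $L$ is $\Pi(u, v) = (Pu, Qv)$.
Condition~\eqref{KKT} reads
\begin{equation}
\label{critical}
(\tu^*, \lambda^*) \text{ is a critical point}
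\quad \Longleftrightarrow \quad (\tu^*, -Q\lambda^*/\eta) \in G \cap L .
\end{equation}

By~\eqref{Fermat}, we have $(x, z - x) \in G$ exactly when $x$ is the minimizer
of $\tE + \frac{\eta}{2} \| \cdot - z \|^2$. We may therefore define
\begin{equation}
\label{S}
S(u, v) = \text{the unique } (u^+, v^+) \in G
\text{ such that } u^+ + v^+ = Pu + Qv .
\end{equation}
By uniqueness, $S$ fixes every point of $G \cap L$.

Algorithm~\ref{Alg:DD} is the iteration of $S$. More precisely, if
$w^{(0)} = (\tu^{(0)}, -\lambda^{(0)}/\eta)$ and $w^{(n+1)} = Sw^{(n)}$, then
\begin{equation}
\label{orbit}
w^{(n)} = (\tu^{(n)}, v^{(n)}) \quad \text{with} \quad
Qv^{(n)} = -\lambda^{(n)}/\eta .
\end{equation}
This holds for $n = 0$ since $\lambda^{(0)} \in (\ker B)^{\bot}$. If it holds for
$n$, then $P\tu^{(n)} + Qv^{(n)} = \hu^{(n+1)}$. So the first component of
$w^{(n+1)}$ is $\tu^{(n+1)}$, and
$Qv^{(n+1)} = Qv^{(n)} - Q\tu^{(n+1)} = -\lambda^{(n+1)}/\eta$.

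\begin{lemma}
\label{Lem:key}
For all $w, w' \in \tV \times \tV$, we have
\begin{equation*}
\| Sw - Sw' \| \leq \| \Pi(w - w') \| .
\end{equation*}
In particular, $S$ is nonexpansive.
\end{lemma}
\begin{proof}
Write $w - w' = (a, b)$ and $Sw - Sw' = (a^+, b^+)$. Adding the subgradient
inequalities~\eqref{subgrad} for the points $Sw$ and $Sw'$ of $G$ gives
$\langle a^+, b^+ \rangle \geq 0$. Hence
\begin{equation*}
\| a^+ \|^2 + \| b^+ \|^2 \leq \| a^+ + b^+ \|^2 = \| Pa + Qb \|^2
= \| Pa \|^2 + \| Qb \|^2 . \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:global}]
By~\eqref{critical}, there is a point $w^* \in G \cap L$. Since $S$ is
nonexpansive and fixes $w^*$, the closure $K$ of $\{ w^{(n)} : n \geq 0 \}$ is
compact and $S(K) \subset K$. Choose $\bar{w} \in K$ minimizing
$\| \Pi(w - w^*) \|$ over $w \in K$, and put
$w^{(\infty)} = S\bar{w} \in G \cap K$. Lemma~\ref{Lem:key} and the choice of
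$\bar{w}$ give
\begin{equation*}
\| w^{(\infty)} - w^* \| \leq \| \Pi(\bar{w} - w^*) \|
\leq \| \Pi(w^{(\infty)} - w^*) \| .
\end{equation*}
A vector that is no longer than its orthogonal projection onto $L$ lies in $L$.
Thus $w^{(\infty)} \in G \cap L$, and $S$ fixes $w^{(\infty)}$. Consequently
$\| w^{(n)} - w^{(\infty)} \|$ is nonincreasing, and its infimum is $0$ because
$w^{(\infty)} \in K$. So $w^{(n)} \to w^{(\infty)} =: (u, v)$. By~\eqref{orbit},
$(\tu^{(n)}, \lambda^{(n)})$ converges to $(u, -\eta v)$, which is a critical
point by~\eqref{critical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:rate}]
Let $w^* = (\tu^*, -Q\lambda^*/\eta) \in G \cap L$ and
$r_n = \| \Pi(w^{(n)} - w^{(n+1)}) \|$. By~\eqref{orbit}, the left-hand side
of~\eqref{rate} is $r_n^2$. Lemma~\ref{Lem:key} gives
$r_{n+1} \leq \| w^{(n+1)} - w^{(n+2)} \| \leq r_n$. Applying $Q$ and $P$ to the
equation in~\eqref{S}, we get
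\begin{equation*}
(I - \Pi)(w^{(n+1)} - w^*) = (Q\tu^{(n+1)}, Pv^{(n+1)})
= \big( Q(v^{(n)} - v^{(n+1)}), \, P(\tu^{(n)} - \tu^{(n+1)}) \big),
\end{equation*}
a vector of norm $r_n$. By the Pythagorean theorem and Lemma~\ref{Lem:key},
\begin{equation*}
r_n^2 + \| \Pi(w^{(n+1)} - w^*) \|^2 = \| w^{(n+1)} - w^* \|^2
\leq \| \Pi(w^{(n)} - w^*) \|^2 .
\end{equation*}
Summation yields
\begin{equation*}
(n+1) r_n^2 \leq \sum_{k=0}^{n} r_k^2 \leq \| \Pi(w^{(0)} - w^*) \|^2
= \| P(\tu^{(0)} - \tu^*) \|^2
+ \frac{1}{\eta^2} \| Q(\lambda^{(0)} - \lambda^*) \|^2 ,
\end{equation*}
and~\eqref{rate} follows since $Q$ does not increase norms.
\end{proof}

\section{A remark on earlier proofs}
\label{App:compare}
Specialized to finite dimensions and written out in full, the standard
operator-theoretic proof of Theorem~\ref{Thm:global} has four steps beyond the
reformulation of the algorithm and the monotonicity of $\partial \tE$.
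\begin{enumerate}
\item The map $\hu^{(n)} \mapsto \hu^{(n+1)}$ is shown to be firmly
nonexpansive, through the partial inverse~\cite{Spingarn} or a composition of
reflections~\cite{LM}.
\item The resulting descent estimates are summed to prove that the residual
tends to zero.
\item A subsequential limit is shown to be a fixed point, and then to be the
limit.
\item The conclusion is transferred from $\hu^{(n)}$ to
$(\tu^{(n)}, \lambda^{(n)})$. As $\hu^{(n+1)}$ records only $P\tu^{(n)}$ and
$\lambda^{(n)}$, the component $Q\tu^{(n)}$ has to be recovered.
\end{enumerate}
The proof in~\cite{Park} replaces the first step by a direct computation, uses
the closedness of the graph of $\partial \tE$ in the third, and needs a second
computation for the rate.

In our proof of Theorem~\ref{Thm:global}, the first step is replaced by
Lemma~\ref{Lem:key}, the third by the choice of $\bar{w}$, and the other two
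disappear. The standard proof is already short, so the saving over it is smaller
than the saving over~\cite{Park}. For Theorem~\ref{Thm:rate} we keep the
classical summation, and only the derivation of its two inputs is shortened.

The compactness arguments of~\cite{DM,Edelstein,EKN} can also remove the second
step, but they leave the fourth, and they require a map that moves every
non-fixed point strictly closer to the fixed points. The map $S$ need not do so,
and in particular it need not be firmly nonexpansive. For example, if $\tE$ is
the characteristic function of $\{0\}$, then $S(0, 0) = (0, 0)$ and
$S(u, 0) = (0, u)$ for all $u \in \ker B$. Minimizing the projected distance and
then applying $S$ once is what makes a strict decrease unnecessary.

\end{document}
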